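# Low-Noise Contextual Bandits Beyond the Disagreement Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Bietti, Agarwal and Langford showed that an agnostic contextual bandit algorithm with a cost-sensitive classification oracle achieves regret $\tilde O(T^{1/3})$ under a Massart condition with margin $\tau$ and a bounded disagreement coefficient $\theta$. With the same assumptions and oracle, we obtain regret $O(\theta K\tau^{-1}\log(T|\Pi|)\log T)$ for $K$ actions and a finite policy class $\Pi$. This rate cannot be improved for classes of size polynomial in $T$. We then replace $\theta K$ by an approximate-cover coefficient $\varphi$, which can be constant when $\theta$ is of order $\sqrt T$. A lower bound shows that $\varphi$ governs low-noise regret for *every* finite policy class and context distribution, up to logarithmic factors and a constant rescaling of $\tau$. The algorithm knows none of $\tau,\theta,\varphi$, and its regret is $O(\sqrt{KT\log(T|\Pi|)})$ on all problems.

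## 1 Introduction

How much exploration does a low-noise contextual bandit problem require, if we have a class of policies but no model of the losses?

In the worst case the regret is $\tilde\Theta(\sqrt{KT\log|\Pi|})$, and a cost-sensitive classification (CSC) oracle suffices to attain it (Dudík et al., 2011; Agarwal et al., 2014). To do better on easy problems, Bietti et al. (2021, Appendix D) proposed active $\epsilon$-greedy, which explores only actions chosen by some empirically good policy. Under a Massart condition, and with a tuned exploration rate, their main theorem bounds its regret by
$$
O\Big(\frac1\tau\big(\theta K\log(T|\Pi|/\delta)\big)^{2/3}(T\log T)^{1/3}\Big).\tag{1}
$$
A different tuning gives $\tilde O(T^{2/3})$ in the worst case.

The closest later result is due to Foster et al. (2020). They obtain regret $\tilde O(\theta K\log|\mathcal F|/\tau)$, assuming a gap $\tau$ at every context and a regression class $\mathcal F$ that contains the true mean losses. They also construct classes for which the factor $\theta$ is necessary. The instance-optimal bounds of Wagenmaker and Foster (2023) likewise need a correct model.

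Without a model, Girard et al. (2025) obtain polylogarithmic regret under an entropy condition on log-policies and a variance condition on the ratios $\pi^*/\pi$. These conditions concern stochastic policies that overlap with the optimal one, and do not cover deterministic classes. Other agnostic guarantees address different questions: Li et al. (2022) study the sample complexity of policy identification, and Marinov (2027) bounds regret in terms of the loss of the best policy.

The disagreement coefficient charges for every context on which any nearby policy deviates from the optimal one. We show that a learner can ignore a small part of each policy's deviations. The resulting coefficient $\varphi(\xi)\le(K-1)\theta$, defined in Section 2.3, is a multi-action version of the quantity that Zhang and Chaudhuri (2014) introduced for active learning.

**Theorem 1 (informal).** *One algorithm, with polynomially many CSC calls, has expected regret $O(\sqrt{KT\log(T|\Pi|)})$ on every problem. Under the Massart condition its expected regret is at most a constant times*
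$$
\min\Big\{\frac{\theta K}{\tau}\log(T|\Pi|)\log T,\ \ \Big(1+\frac{\varphi(\tau/1024)}{\tau}\Big)\log^2(T|\Pi|)\Big\}.
$$
*Conversely, fix any finite class, context distribution and optimal policy. Every learner that has sublinear regret with probability $1-1/T$ on all problems has regret $\Omega(\varphi(32\tau)\tau^{-1}\log T)$ on some problem with margin $\tau$.*

The first term needs only $O(KT)$ oracle calls, as active $\epsilon$-greedy does. Example 1 gives a class of linear policies for which (1) is at least of order $T^{2/3}$, the policy-based bound of Foster et al. is at least of order $\sqrt T$, and ours is $O(\log^2T)$.

Several of our tools are borrowed. Covering distributions and logarithmic potentials come from Dudík et al. (2011) and Agarwal et al. (2014). The disagreement test is the one Bietti et al. adapted from Hsu (2010). The loss estimator combines implicit exploration (Kocák et al., 2014; Neu, 2015) with a linear pessimistic penalty like that of Wang et al. (2023). The main new ingredients are a randomized search that makes an unconstrained oracle return only near-optimal policies, a bound on the resulting cover in terms of $\varphi$, and the lower bound for arbitrary classes.

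### 1.1 Organization of the paper

- Section 2 gives the setting and defines $\varphi$.
- Section 3 describes the algorithm.
- Section 4 proves the upper bounds (Theorems 6 and 7).
- Section 5 proves the lower bounds (Theorem 8 and Proposition 9).
- Section 6 discusses what remains open.

## 2 Contextual Bandit Setup

### 2.1 Learning Setting

Pairs $(x_t,\ell_t)\in\mathcal X\times[0,1]^K$ are drawn i.i.d. from a distribution $D$ with context marginal $P_x$. The learner sees $x_t$, draws $a_t\sim p_t(\cdot\mid x_t)$, and observes only $\ell_t(a_t)$. The rule $p_t$ depends on the past and on the learner's random seed.

The class $\Pi$ is a finite set of maps $\mathcal X\to[K]$. Write $L(\pi)=\mathbb E[\ell(\pi(x))]$, and extend $L$ linearly to randomized rules. Let $\pi^*$ minimize $L$ over $\Pi$, and set
$$
\Delta(\pi)=L(\pi)-L(\pi^*),\qquad \Pi(u)=\{\pi\in\Pi:\Delta(\pi)\le u\}.
$$
We study the pseudo-regret
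$$
R_T=\sum_{t=1}^T\big(L(p_t)-L(\pi^*)\big).
$$
Its expectation is the usual expected regret. Since $R_T\le T$, a bound that holds with probability $1-1/T$ also holds in expectation after adding 1. The letters $c,C$ denote positive absolute constants.

### 2.2 Optimization Oracles

A *score* is a function $\pi\mapsto\sum_i c_i(\pi(x_i))$ given by finitely many examples $(x_i,c_i)\in\mathcal X\times\mathbb R^K$. The CSC oracle returns a policy in $\Pi$ that minimizes a given score. Constants and linear combinations of scores are scores. Apart from knowing $|\Pi|$, our algorithm accesses the class only through this oracle.

### 2.3 Noise, Disagreement and Approximate Covers

Let $\rho(\pi,\pi')=P_x(\pi(x)\ne\pi'(x))$ and $B(r)=\{\pi\in\Pi:\rho(\pi,\pi^*)\le r\}$. As in Bietti et al., the Massart condition is
$$
\rho(\pi,\pi^*)\le\Delta(\pi)/\tau\quad\text{for all }\pi\in\Pi,\tag{M}
$$
and the disagreement coefficient is
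$$
\theta=\sup_{r>0}\frac{P_x(\exists\pi\in B(r):\pi(x)\ne\pi^*(x))}{r}.
$$
Condition (M) holds if $\pi^*(x)$ beats every other action by $\tau$ in conditional mean. It also allows $\pi^*$ to choose a suboptimal action on many contexts.

Consider measurable maps $x\mapsto A(x)\subseteq[K]$ with $\pi^*(x)\in A(x)$, and define their size as $\|A\|=\mathbb E|A(x)|-1$. Such a map is an *$\eta$-cover* of $V\subseteq\Pi$ if $P_x(\pi(x)\notin A(x))\le\eta$ for every $\pi\in V$. Define
$$
\Phi(V,\eta)=\inf\{\|A\|:A\text{ is an $\eta$-cover of }V\},\qquad
\varphi(\xi)=\sup_{r>0}\frac{\Phi(B(r),\xi r)}{r}.
$$
The smallest $0$-cover is $A(x)=\{\pi^*(x)\}\cup\{\pi(x):\pi\in V\}$. Hence
$$
\varphi(\xi)\le\varphi(0)\le(K-1)\theta .
$$
Like $\theta$, the function $\varphi$ depends only on $\Pi$, $P_x$ and $\pi^*$.

**Example 1 (linear policies with heavy-tailed features).** Let $x=(u,z_1,\dots,z_N)$ have independent coordinates, with $u$ uniform on $[-1,1]$ and $P(z_j>y)=y^{-3}$ for $y\ge1$. Put $b=N^{-1/3}$. Label the two actions $0$ and $1$, and let $\Pi$ consist of $\pi^*=\mathbf 1\{u>0\}$ and $\pi_j=\mathbf 1\{u>bz_j\}$ for $j\le N$.

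We have $\rho(\pi_j,\pi^*)=\frac12\mathbb E\min(1,bz_j)\in[b/2,3b/4]$. Also, $\max_jbz_j>1$ with probability at least $1-1/e$. So the disagreement region of $B(b)$ has mass at least $0.3$, and $\theta\ge0.3N^{1/3}$.

Now allow both actions only when $0<u\le by$, where $y\ge1$. This map has size at most $by/2$. It misses each $\pi_j$ with probability at most $\frac b2\mathbb E(z_j-y)_+=b/(4y^2)$. Since $B(r)=\{\pi^*\}$ for $r<b/2$, taking $y=\xi^{-1/2}$ gives $\varphi(\xi)\le\xi^{-1/2}$ for $0<\xi\le1$.

Take $N=\lceil T^{3/2}\rceil$ and constant $\tau$. Then $\theta\ge0.3\sqrt T$, so (1) is at least of order $T^{2/3}$. The policy-based bound of Foster et al. (2020) may discard radii below $r$ at a price $r\tau T$, which still leaves order $\sqrt T$. Theorem 1 gives $O(\log^2T)$.

## 3 Algorithm

The algorithm runs in phases with accuracies $\epsilon=1,\frac12,\frac14,\dots$. Each phase starts from a score $G$ with minimizer $\hat\pi$, and sets
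$$
M(\pi)=1+\frac{G(\pi)-G(\hat\pi)}{\epsilon}\ \ge 1 .
$$
The quantity $\epsilon M(\pi)$ will be an upper bound on $\Delta(\pi)$.

### 3.1 Exploration and Loss Estimates

Exploration uses a list $(\pi_1,\dots,\pi_m)$ of policies, possibly with repetitions. Given a list, define
$$
W(x,a)=\sum_{j=1}^m\frac{\mathbf 1\{\pi_j(x)=a\}}{M(\pi_j)},\qquad
v(x,a)=\frac{\mathbf 1\{a\ne\hat\pi(x)\}}{1+W(x,a)},\qquad
U(\pi)=\mathbb E\,v(x,\pi(x)).
$$
Thus $U(\pi)$ measures how much of the deviation of $\pi$ from $\hat\pi$ the list leaves unexplored.

**Algorithm 1 (Local Cover).** The inputs are $\delta\in(0,1)$ and a computation parameter $q\ge2$. Start with $G\equiv0$. For $\epsilon=1,\frac12,\frac14,\dots$:

1. Compute $\hat\pi$ and define $M$ from $G$.
2. For $k=1,2,4,\dots$, set
$$
d=\log\frac{64|\Pi|k^2}{\epsilon^2\delta},\qquad n=\lceil320kd/\epsilon\rceil .
$$
Play $\hat\pi$ for $n$ rounds and run Algorithm 2 on these $n$ contexts. Stop at the first $k$ for which it returns a list. This list has length at most $k$.
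3. For $n$ further rounds, follow entry $j$ of the list with probability $1/(2kM(\pi_j))$, and follow $\hat\pi$ with the remaining probability. Let $p(a\mid x)$ be the resulting rule.
4. For each round $t$ of step 3, set $Z_t(\hat\pi(x_t))=0$. For $a\ne\hat\pi(x_t)$, set
$$
Z_t(a)=2k\,v(x_t,a)\,\ell_t(a)\mathbf 1\{a_t=a\}
-\frac{\ell_t(\hat\pi(x_t))\mathbf 1\{a_t=\hat\pi(x_t)\}}{p(\hat\pi(x_t)\mid x_t)}
+2v(x_t,a).\tag{2}
$$
The score for the next phase is $G'(\pi)=\frac1n\sum_tZ_t(\pi(x_t))$.

### 3.2 Building the Cover

We want to add policies that have large $U$ and small $M$. A linear trade-off between the two can return a very poor policy whose $U$ is correspondingly large. To exclude such policies, we forbid a random set of under-explored context-action pairs. As in the usual $\epsilon$-net argument, policies with very large $U$ are unlikely to avoid this set.

Given contexts $x_1,\dots,x_n$, a *cell* is a pair $z=(i,a)$ with $a\ne\hat\pi(x_i)$. Write $v(z)=v(x_i,a)$ and $W(z)=W(x_i,a)$. Let $S_\pi$ be the set of cells $(i,a)$ with $\pi(x_i)=a$, and put
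$$
\hat U(\pi)=\frac1n\sum_{z\in S_\pi}v(z),\qquad \alpha=\frac{6\log(2q|\Pi|)}{\log q}.
$$
Both $v$ and $\hat U$ refer to the current list, and they can only decrease as it grows.

**Algorithm 2 (Cover construction).** Start with the empty list. Let $F_0$ be the set of cells that belong to no $S_\pi$ with $M(\pi)\le2$. For each *stage* $h=\frac12,\frac14,\dots,\epsilon/16$:

1. Save the current $v$ and $\hat U$ as $v_0$ and $\hat U_0$.
2. Perform a *search*, which consists of up to $\lceil2qd\rceil$ independent trials and ends at the first acceptance. In one trial:
   - Put each cell $z$ in a set $F$ independently with probability $1-q^{-v_0(z)/(2hn)}$.
   - Among policies with $S_\pi\cap(F\cup F_0)=\emptyset$, maximize
   $$J(\pi)=\hat U(\pi)-\tfrac14\hat U_0(\pi)-\tfrac h4M(\pi).$$
   - Accept the maximizer if $J(\pi)>0$ and $M(\pi)\le\alpha$.
3. If nothing was accepted, end the stage. Otherwise append the accepted policy. Report failure if the list now has $k+1$ entries, and return to step 2 if it does not.

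After the last stage, return the list.

**Oracle calls.** The cell $(i,a)$ lies outside $F_0$ exactly when
$$\min_\pi\big[M(\pi)+2\cdot\mathbf 1\{\pi(x_i)\ne a\}\big]\le2,$$
which one call decides. A trial also takes one call: maximize $J$ minus a penalty of 2 per forbidden cell used. The penalty enforces the constraint, because $J\le1-h/4$ everywhere, while $\hat\pi$ uses no cell and has $J(\hat\pi)=-h/4$.

One run of Algorithm 2 makes at most $k+1+\log_2(16/\epsilon)\le6k/\epsilon$ searches, and hence at most $qn$ trials. Algorithm 1 therefore makes $O((K+q)T)$ calls in $T$ rounds, each on $O(T)$ examples.

## 4 Theoretical Analysis

We will show that, with high probability, every phase starts with
$$
M(\pi^*)\le2\qquad\text{and}\qquad\Delta(\pi)\le\epsilon M(\pi)\ \text{ for all }\pi\in\Pi.\tag{I}
$$
This holds in the first phase, where $\epsilon=1$ and $M\equiv1$. Section 4.1 shows that (I) is preserved, Section 4.2 bounds the length of the list, and Section 4.3 derives the regret. Probabilities in Lemmas 3–5 are conditional on everything before the block of $n$ rounds in question.

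### 4.1 Correctness

We first record three standard inequalities.

**Lemma 2 (Deviation bounds).** *Let $\bar X$ be the mean of $n$ independent copies of $X$, and let $d>0$.*

1. *If $X\in[0,B]$, then $P(\bar X>2\mathbb EX+Bd/n)\le e^{-d}$.*
2. *If $X\in[0,1]$, then $P(\bar X\le\mathbb EX/2)\le e^{-n\mathbb EX/8}$.*
3. *If $\lambda>0$ and $\lambda|X|\le1$, then $P(|\bar X-\mathbb EX|>\lambda\mathbb EX^2+d/(\lambda n))\le2e^{-d}$.*

*Proof.* Apply the exponential Markov inequality. The three parts use, respectively, $e^y\le1+2y$ on $[0,1]$, $e^{-y}\le1-5y/8$ on $[0,1]$, and $e^y\le1+y+y^2$ on $[-1,1]$. ∎

The next lemma shows that the returned list explores nearly all of the actions of $\pi^*$.

**Lemma 3 (The optimal policy is covered).** *Assume (I). With probability at least $1-(6k/\epsilon+1)e^{-d}$, Algorithm 2 either reports failure or returns a list with $U(\pi^*)\le\epsilon/8$.*

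*Proof.* Consider a search that starts with $\hat U_0(\pi^*)\le2h$ and $\hat U(\pi^*)>h$. By (I), $\pi^*$ avoids $F_0$ and $J(\pi^*)>h-h/2-h/2=0$.

A policy $\pi$ avoids $F$ with probability $q^{-\hat U_0(\pi)/(2h)}$. For $\pi^*$ this is at least $1/q$. The probability that some policy with $\hat U_0(\pi)>\alpha h/3$ avoids $F$ is at most $|\Pi|q^{-\alpha/6}=1/(2q)$. So with probability at least $1/(2q)$, the maximizer $\pi$ has $J(\pi)>0$ and $\hat U_0(\pi)\le\alpha h/3$. It is then accepted, because
$$
\tfrac h4M(\pi)<\hat U(\pi)-\tfrac14\hat U_0(\pi)\le\tfrac34\hat U_0(\pi)\le\tfrac h4\alpha .
$$
Such a search therefore accepts nothing with probability at most $e^{-d}$. By a union bound, all such searches accept a policy, except with probability $(6k/\epsilon)e^{-d}$.

On that event, a stage that starts with $\hat U(\pi^*)\le2h$ can only end with $\hat U(\pi^*)\le h$. The first stage starts with $\hat U\le1=2h$. By induction, a returned list has $\hat U(\pi^*)\le\epsilon/16$.

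It remains to pass from $\hat U$ to $U$. There are at most $(|\Pi|+1)^k\le e^{kd}$ lists of length at most $k$. Each determines a function $v$ that does not depend on the sample. For a fixed list with $U(\pi^*)>\epsilon/8$, Lemma 2(2) gives
$$
P\big(\hat U(\pi^*)\le\epsilon/16\big)\le e^{-n\epsilon/64}\le e^{-5kd}.
$$
The union bound over lists costs at most $e^{-4kd}\le e^{-d}$. ∎

No other policy needs to be covered, because the last term of (2) penalizes under-explored policies.

**Lemma 4 (Pessimism preserves the invariant).** *Suppose the list has $U(\pi^*)\le\epsilon/8$. With probability at least $1-2|\Pi|e^{-d}$, the next phase starts with (I).*

*Proof.* Fix $(x,\ell)$ and $a\ne\hat\pi(x)$, and write $v=v(x,a)$. We have $p(a\mid x)=W(x,a)/(2k)$ and $W(x,a)\le k$. It follows that
$$
2kv\,p(a\mid x)=1-v,\qquad v\ge\frac1{2k}.
$$
Also $p(\hat\pi(x)\mid x)\ge1/2$. Taking expectations over the played action gives
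$$
\mathbb E[Z(a)\mid x,\ell]=\ell(a)-\ell(\hat\pi(x))+(2-\ell(a))v .
$$
The first two terms of (2) are never both nonzero, so their combined second moment is at most $2kv+2\le6kv$. Hence
$$
\mathbb E[Z(a)^2\mid x,\ell]\le12kv+8v^2\le20kv,\qquad |Z(a)|\le4k.
$$
The last two displays also hold for $a=\hat\pi(x)$, where $Z(a)=v=0$.

Apply Lemma 2(3) to $Z(\pi(x))$ with $\lambda=1/(20k)$. The deviation is at most $U(\pi)+20kd/n\le U(\pi)+\epsilon/16$. The mean exceeds $L(\pi)-L(\hat\pi)$ by an amount in $[U(\pi),2U(\pi)]$. With the stated probability, all $\pi\in\Pi$ therefore satisfy
$$
-\frac\epsilon{16}\le G'(\pi)-\big(L(\pi)-L(\hat\pi)\big)\le3U(\pi)+\frac\epsilon{16}.
$$
Use the lower bound for $\pi$ and the upper bound for $\pi^*$ to get
$$
G'(\pi)-G'(\pi^*)\ge\Delta(\pi)-\epsilon/2 .
$$
Taking $\pi$ to be the minimizer of $G'$ gives $G'(\pi^*)-\min G'\le\epsilon/2$. For general $\pi$, we get $\Delta(\pi)\le G'(\pi)-\min G'+\epsilon/2$. These two inequalities are (I) at accuracy $\epsilon/2$. ∎

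### 4.2 Size of the Cover

Define
$$
s(\epsilon)=\min\Big\{\Phi(\Pi(2\epsilon),0),\ \sum_{j=1}^{\lceil\log_2\alpha\rceil}\Phi\big(\Pi(2^j\epsilon),\,2^j\epsilon/1024\big)\Big\}.\tag{3}
$$
The algorithm never computes the covers in (3). Their existence is enough to keep its list short.

**Lemma 5 (The list is short).** *Assume (I) and $k\ge3100(1+s(\epsilon)/\epsilon)$. With probability at least $1-(|\Pi|+1)e^{-d}$, Algorithm 2 returns a list.*

*Proof.* **Step 1: a comparison cover.** We choose a map $A$, independent of the sample, with $\hat\pi(x)\in A(x)$ and $\|A\|\le s(\epsilon)+2\epsilon$. Except with probability $|\Pi|e^{-d}$, it will satisfy
$$
\frac1n\big|\{i:\pi(x_i)\notin A(x_i)\}\big|\le\frac{\epsilon M(\pi)}{128}\quad\text{for every accepted }\pi.\tag{4}
$$
Note that $\hat\pi\in\Pi(\epsilon)$ by (I).

Suppose the first term attains the minimum in (3). Take $A(x)=\{\pi(x):\pi\in\Pi(2\epsilon)\}$. By (I), every cell $(i,a)\notin F_0$ has $a\in A(x_i)$. Accepted policies avoid $F_0$, so the left side of (4) is zero.

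Otherwise, for each $j$ in the sum, choose a $(2^j\epsilon/1024)$-cover $A_j$ of $\Pi(2^j\epsilon)$ whose size is within $2^{-j}\epsilon$ of the infimum. Set $A(x)=\{\hat\pi(x)\}\cup\bigcup_jA_j(x)$. Every $A_j(x)$ contains $\pi^*(x)$, and $A_1$ misses $\hat\pi$ with probability at most $\epsilon/512$. Thus $\|A\|\le s(\epsilon)+2\epsilon$.

A policy with $M(\pi)\le\alpha$ has $2^{j-1}\le M(\pi)\le2^j$ for one of these $j$. It lies in $\Pi(2^j\epsilon)$ by (I), so $A$ misses it with probability at most $\epsilon M(\pi)/512$. By Lemma 2(1) and a union bound, all such policies have empirical miss rate at most $\epsilon M(\pi)/256+\epsilon/320$. This implies (4).

In either case, Lemma 2(1) also gives, except with probability $e^{-d}$,
$$
\hat s:=\frac1n\sum_{i=1}^n\min\{|A(x_i)|-1,\ k+1\}\le2\|A\|+\frac\epsilon{160}.\tag{5}
$$
Assume (4) and (5) from now on.

**Step 2: counting within a stage.** Let $\pi_1,\dots,\pi_m$ be the policies accepted in stage $h$. Put $w_j=1/M(\pi_j)\le1$, and let $v_j$ be the function $v$ just before $\pi_j$ is appended. Multiply the inequality $J(\pi_j)>0$ by $w_j$ and sum over $j$. This gives
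$$
\frac{mh}4\le\frac1n\sum_z\psi(z),\qquad
\psi(z):=\sum_{j:\,z\in S_{\pi_j}}w_j\Big(v_j(z)-\frac{v_0(z)}4\Big).\tag{6}
$$

Fix a cell $z$ and let $y=v_0(z)\sum_{j:z\in S_{\pi_j}}w_j$. Appending a policy $\pi_j$ that uses $z$ multiplies $1+W(z)$ by $1+w_jv_j(z)$. The product of these factors over the stage is $1+y$. Since $u\le2\log(1+u)$ on $[0,1]$,
$$
\psi(z)\le2\log(1+y)-y/4\le3,
$$
where the middle expression is maximized at $y=7$.

At most $k+1$ policies are ever accepted. So for each $i$, at most $\min\{|A(x_i)|-1,k+1\}$ cells $(i,a)$ with $a\in A(x_i)$ have $\psi\ne0$. These cells contribute at most $3\hat s$ to the right side of the inequality in (6).

For the remaining cells, use $\psi(z)\le\sum_{j:z\in S_{\pi_j}}w_j$. By (4) and $h\ge\epsilon/16$, they contribute at most $m\epsilon/128\le mh/8$. Therefore $m\le24\hat s/h$.

**Step 3: summing over stages.** We have $\sum_h1/h\le32/\epsilon$. By (5), the total number of accepted policies is at most
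$$
\frac{768\hat s}{\epsilon}\le1536\Big(\frac{s(\epsilon)}\epsilon+2\Big)+5\le k .
$$
So failure is never reported. ∎

### 4.3 Regret Analysis

Write $d_T=\log(64T^2|\Pi|/\delta)$. The first bound makes no assumption on the noise.

**Theorem 6.** *For every $D$, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $T\ge1$ and $\epsilon_0>0$,*
$$
R_T\le\tfrac32\epsilon_0T+Cd_T\sum_{\substack{\epsilon\in\{1,1/2,1/4,\dots\}\\ \epsilon>\epsilon_0}}\Big(1+\frac{s(\epsilon)}\epsilon\Big).
$$
*In particular, $R_T\le C\sqrt{KTd_T}$.*

*Proof.* Each pair $(\epsilon,k)$ is tried at most once. The probability that it is tried under (I) and one of Lemmas 3–5 fails for it is at most
$$
\Big(\frac{6k}\epsilon+3|\Pi|+2\Big)e^{-d}\le\frac{11\delta}{64}\cdot\frac\epsilon k .
$$
The sum of $\epsilon/k$ over all pairs is 4. By induction over phases, with probability at least $1-\delta$, every phase satisfies (I) and ends step 2 with $k\le6200(1+s(\epsilon)/\epsilon)$. We work on this event.

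By (I), a round of step 2 has regret $\Delta(\hat\pi)\le\epsilon$. A round of step 3 has regret at most
$$
\epsilon+\sum_j\frac{\epsilon M(\pi_j)}{2kM(\pi_j)}\le\frac32\epsilon .
$$
Phases with $\epsilon\le\epsilon_0$ thus contribute at most $\frac32\epsilon_0T$.

The ratio $k/\epsilon$ starts at 1 and at most doubles from one tried pair to the next. Each tried pair uses more than $2k/\epsilon$ rounds. So every pair started by round $T$ has $k/\epsilon\le T$, and hence $d\le d_T$. Since $k$ doubles within a phase, a phase with final value $k$ occupies at most $Ckd_T/\epsilon$ of the first $T$ rounds. Its regret is at most $Ckd_T$, which proves the first claim.

For the second claim, use $s(\epsilon)\le K-1$ and take $\epsilon_0=\sqrt{Kd_T/T}$. ∎

We can now state the main result.

**Theorem 7.** *Assume (M), and let*
$$
\kappa=1+\frac1\tau\min\big\{(K-1)\theta,\ \alpha\,\varphi(\tau/1024)\big\}.
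$$
*With probability at least $1-\delta$, Algorithm 1 satisfies, for all $T\ge1$,*
$$
R_T\le C\,\kappa\,d_T\log\Big(2+\frac T{\kappa d_T}\Big).
$$

*Proof.* Condition (M) gives $\Pi(u)\subseteq B(u/\tau)$. Hence
$$
\Phi(\Pi(2\epsilon),0)\le\frac{2\epsilon}\tau(K-1)\theta,\qquad
\Phi(\Pi(u),u/1024)\le\frac u\tau\,\varphi(\tau/1024).
$$
Since $\sum_{j=1}^{\lceil\log_2\alpha\rceil}2^j\le4\alpha$, we get $1+s(\epsilon)/\epsilon\le4\kappa$. Apply Theorem 6 with $\epsilon_0=\kappa d_T/T$. ∎

**Comparison with active $\epsilon$-greedy.** If $\theta=0$, all policies agree almost surely and our regret is zero. Otherwise $\theta\ge1$ and $\tau\le1$, so $\kappa\le\theta K/\tau$. Since $\min\{T,y\log(2+T/y)\}\le Cy^{2/3}T^{1/3}$ for all $y>0$, our guarantee is never worse than (1), up to a constant.

**Choice of $q$.** The bound in terms of $\theta$ holds for every $q$, including $q=2$. Taking $q=T$ gives $\alpha=O(\log(T|\Pi|)/\log T)$. With $\delta=1/T$, this proves the upper bounds of Theorem 1 using $O(KT+T^2)$ oracle calls. If computation is unrestricted, $q=2|\Pi|$ gives $\alpha=12$ and expected regret
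$$
O\Big(\Big(1+\frac{\varphi(\tau/1024)}\tau\Big)\log(T|\Pi|)\log T\Big).
$$

**Weaker noise conditions.** Suppose only that $\rho(\pi,\pi^*)\le(\Delta(\pi)/\tau)^\beta$ for all $\pi$, with $\beta\in(0,1)$. Then $s(\epsilon)\le K\theta(2\epsilon/\tau)^\beta$. Optimizing $\epsilon_0$ in Theorem 6 shows that the same algorithm has regret
$$
O_\beta\Big(\big(\theta Kd_T/\tau^\beta\big)^{\frac1{2-\beta}}\,T^{\frac{1-\beta}{2-\beta}}+d_T\log T\Big).
$$

## 5 Lower Bounds

We use three standard facts (see Lattimore and Szepesvári, 2020, Chapters 14–15).

- For distributions $P,P'$ and an event $E$, the Bretagnolle–Huber inequality gives $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$.
- For two problems with the same context distribution, the KL divergence between the laws of the history, including the learner's seed, is the expected sum of the divergences between the observed losses.
- The divergence between Bernoulli laws with means $u$ and $u'$ is at most $(u-u')^2/(u'(1-u'))$.

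In all problems below, the losses are independent Bernoulli variables given the context.

### 5.1 Every Policy Class

Fix any finite $\Pi$, any $P_x$ and any $\pi_0\in\Pi$. Define $B(r)$, $\Phi$ and $\varphi$ with $\pi_0$ in the role of $\pi^*$. The learner may know $\Pi$, $P_x$ and $\pi_0$. As in the lower bound of Lai and Robbins (1985), we require it to behave reasonably on other problems too, since otherwise it could always play $\pi_0$.

**Theorem 8.** *Let $\tau,r>0$ satisfy $\Phi(B(r),32\tau r)>0$. There is a finite family of problems with context distribution $P_x$ that has the following properties.*

1. *In one member $D_0$, the action $\pi_0(x)$ beats every other action by at least $\tau$ in conditional mean. In particular, (M) holds with $\pi^*=\pi_0$.*
2. *For any $T$ and $\delta$, a learner with $P(R_T\ge\tau rT/2)\le\delta$ on every member satisfies*
$$
\mathbb E_{D_0}R_T\ge\frac{\Phi(B(r),32\tau r)}{128\,\tau r}\,\log\frac1{4\delta}.
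$$

*Proof.* Let $\nu$ be the product of $P_x$ and counting measure, restricted to pairs $z=(x,a)$ with $a\ne\pi_0(x)$. In this proof, $S_\pi$ is the set of such pairs with $a=\pi(x)$, so $\nu(S_\pi)=\rho(\pi,\pi_0)$. The hypothesis implies that some $\pi\in B(r)$ has $\nu(S_\pi)>32\tau r$. In particular, $\tau<1/32$.

**Step 1: a spread-out mixture of policies.** For a distribution $Q$ on $B(r)$, write $Q(z)=Q\{\pi:z\in S_\pi\}$. For $\gamma\in(0,1]$, let $Q$ maximize $\int\log(\gamma+Q(z))\,d\nu$, and set
$$
g(z)=\frac\gamma{\gamma+Q(z)},\qquad H(\gamma)=\int g(z)Q(z)\,d\nu .
$$
First-order optimality on the simplex gives
$$
\int_{S_\pi}g\,d\nu\le H(\gamma)\quad\text{for all }\pi\in B(r),\ \text{ with equality on the support of }Q.\tag{7}
$$

The function $Q(\cdot)$ is constant on each of the finitely many atoms generated by the sets $S_\pi$. Its values on the atoms of positive measure range over a compact convex set. The objective is strictly concave in these values, and jointly continuous in them and $\gamma$. The optimal values are therefore unique and continuous in $\gamma$, so $H$ is continuous.

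We have $H(\gamma)\le\gamma K$. By (7), we also have $H(1)\ge\frac12\max_{\pi\in B(r)}\nu(S_\pi)>16\tau r$. We may thus fix $\gamma$ with $H(\gamma)=16\tau r$.

Consider $A(x)=\{\pi_0(x)\}\cup\{a\ne\pi_0(x):g(x,a)\le1/2\}$. By (7) and Markov's inequality, $A$ is a $32\tau r$-cover of $B(r)$. On the set $\{g\le1/2\}$ we have $gQ=\gamma(1-g)\ge\gamma/2$. Hence
$$
\Phi(B(r),32\tau r)\le\|A\|\le32\tau r/\gamma .\tag{8}
$$

**Step 2: the problems.** In $D_0$, the action $\pi_0(x)$ has mean loss $1/2$, and every other pair $z$ has mean loss $1/2+\tau+g(z)/8$. For each $\pi$ in the support of $Q$, obtain $D_\pi$ by subtracting $g(z)/4$ from the means on $S_\pi$. The modified means lie in $[3/8,17/32]$.

Write $L_0$ and $L_\pi$ for expected losses in $D_0$ and $D_\pi$. By the equality in (7),
$$
L_\pi(\pi)=\tfrac12+\tau\nu(S_\pi)-2\tau r\le\tfrac12-\tau r .
$$
At every context-action pair, the means under $D_0$ and $D_\pi$ add up to at least 1. So $L_0(p)+L_\pi(p)\ge1$ for every rule $p$. The pseudo-regrets of one history, evaluated in the two problems, therefore satisfy
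$$
R^0_T+R^\pi_T\ge\tau rT .
$$
Let $P_0$ and $P_\pi$ be the laws of the history. The event $\{R_T^0\ge\tau rT/2\}$ has probability at most $\delta$ under $P_0$, and its complement has probability at most $\delta$ under $P_\pi$. By Bretagnolle–Huber, $\mathrm{KL}(P_0\|P_\pi)\ge\log(1/(4\delta))$.

**Step 3: information costs regret.** Put $z_t=(x_t,a_t)$, and extend $g$ and $Q$ by zero to the actions of $\pi_0$. Observing the loss at $z\in S_\pi$ contributes divergence at most $(g(z)/4)^2\cdot64/15\le g(z)^2/2$. Average over $\pi\sim Q$ and use $gQ\le\gamma$:
$$
\log\frac1{4\delta}\le\frac12\,\mathbb E_{D_0}\sum_tg(z_t)^2Q(z_t)
\le\frac\gamma2\,\mathbb E_{D_0}\sum_tg(z_t)\le4\gamma\,\mathbb E_{D_0}R_T .
$$
Combining this with (8) proves the theorem. ∎

This gives the converse in Theorem 1. Suppose that on every problem, and for every $\eta>0$, the learner has $P(R_T\ge\eta T)\le1/T$ for all large $T$. Algorithm 1 with $\delta=1/T$ has this property. If $\varphi(32\tau)>0$, choose an $r$ that attains at least half of the supremum defining it. Theorem 8 then gives
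$$
\mathbb E_{D_0}R_T\ge\frac{\varphi(32\tau)}{256\,\tau}\log\frac T4\qquad\text{for all large }T.
$$

### 5.2 Both Logarithms Are Needed

The next bound places no restriction on the learner, and all of its problems satisfy the assumptions of Bietti et al.

**Proposition 9.** *Let $K\ge2$, $\theta_0\ge2$, $\tau\le1/4$, $T\ge C$ and $\theta_0K/\tau\le T^{1/8}$. There is a class with $|\Pi|\le T$ such that every learner has*
$$
\mathbb ER_T\ge c\,\frac{\theta_0K}\tau\log^2T
$$
*on some problem that satisfies (M) and $\theta\le\theta_0$.*

*Proof.* Let $m=\lfloor\theta_0/2\rfloor$ and $b=\lfloor\frac14\log_2T\rfloor$. For each $j=1,\dots,b$, create $m$ contexts of mass $2^{-j}/m$. Put the remaining mass on a dummy context. The class consists of the constant policy 1 and all policies that differ from it at exactly one non-dummy context. Thus $|\Pi|\le1+bmK\le T$.

In $D_0$, action 1 has mean loss $1/2$ and all other actions have mean loss $1/2+\tau$. For a non-dummy $x$ and $a\ne1$, the problem $D_{x,a}$ changes the mean at $(x,a)$ to $1/2-\tau$.

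In each problem the pointwise optimal policy lies in $\Pi$ and has gap at least $\tau$, so (M) holds. A policy in $B(r)$ can differ from the optimal one only at non-dummy contexts of mass at most $r$. Their total mass is at most $2mr$, so $\theta\le\theta_0$.

We may assume $\mathbb ER_T\le T^{1/4}$ on all these problems, since otherwise the claim follows from $\theta_0K/\tau\le T^{1/8}$. Fix $(x,a)$. Every action at $x$ has gap at least $\tau$ in $D_0$ or in $D_{x,a}$. The two pseudo-regrets of any history are thus nonnegative, and their sum is at least $\tau P_x(x)T\ge T^{5/8}$.

Apply Markov's inequality and Bretagnolle–Huber to the event $\{R_T^0\ge T^{5/8}/2\}$. This gives
$$
2T^{1/4}\ge\tfrac14T^{5/8}\exp\big(-\mathrm{KL}(P_0\|P_{x,a})\big),
$$
so the divergence is at least $\frac14\log T$ when $T\ge C$. It is also at most $22\tau^2\,\mathbb E_{D_0}N_{x,a}$, where $N_{x,a}$ counts the plays of $a$ at $x$. Summing over the $bm(K-1)$ pairs gives
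$$
\mathbb E_{D_0}R_T\ge\tau\sum_{x,a}\mathbb E_{D_0}N_{x,a}\ge\frac{bm(K-1)\log T}{88\,\tau}\ge c\,\frac{\theta_0K}\tau\log^2T.\qquad∎
$$

Together with Theorem 7, this determines the minimax regret under (M) and $\theta\le\theta_0$, over classes of size at most $T$. In the stated parameter range it is $\Theta(\theta_0K\tau^{-1}\log^2T)$.

## 6 Discussion and Takeaways

The assumptions behind the $T^{1/3}$ bound for active $\epsilon$-greedy already allow polylogarithmic regret, with no model of the losses and no stronger oracle. For a given class and context distribution, the cost of exploration is set by approximate covers of the near-optimal policies. These can be far smaller than the disagreement region.

**Open questions.** For a fixed class, our upper and lower bounds differ by logarithmic factors in $T$ and $|\Pi|$, and by a constant factor in the argument of $\varphi$. The bound in terms of $\varphi$ also pays the factor $\alpha$, of order $1+\log|\Pi|/\log q$, for oracle efficiency. We do not know whether polynomially many calls can remove it. Nor do we know whether the product $\log|\Pi|\log T$ is necessary for classes much larger than $T$.

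**Limitations.** The analysis assumes i.i.d. data, a finite class and an exact oracle, as that of Bietti et al. does. The constants are large, and we have not evaluated the method empirically.
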